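\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{d_{1}\times\dots\times d_{k}}

\begin{document}
\title{Nonnegative tensor approximation as minimization over a cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lim and Comon that best approximations of bounded nonnegative rank exist. When every factor is scaled to have largest entry $1$, each weight is bounded by a single entry of the approximant, so the search may be confined to a cube. One application of the extreme value theorem then covers all norms, Br\`{e}gman divergences, and closed constraints.
\end{abstract}
\maketitle

\section{Harshman's question}

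Richard Harshman asked whether a nonnegative \textsc{parafac} model always has a best fit. Lim and Comon \cite{L,LC} showed that it does. This note is about how little is needed to prove their result, and it assumes only a first course in analysis.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:exist} contains the proof and compares it with earlier ones. Section~\ref{sec:breg} specializes the result to divergences, and Section~\ref{sec:aside} is an aside on infinite arrays.

\section{Introduction}

The \textsc{candecomp}/\textsc{parafac} model of Carroll and Chang \cite{CC} and Harshman \cite{Ha} fits a sum of $r$ outer products to a given tensor. Over $\R$ and in order three or more, there may be no best fit \cite{dSL}. Nonnegativity of the factors removes this defect, and we know of two kinds of proof.

The first kind normalizes the factors to lie in unit simplices. Lim and Comon \cite{LC} show that the $l^{1}$ loss is then coercive. They deduce that the tensors of nonnegative rank at most $r$ form a closed set, and from there reach other norms and divergences. For matrices, simplices are also used by Finesso and Spreij \cite{FS} and by Bocci, Carlini, and Rapallo \cite{BCR}. Extensions to other notions of rank appear in \cite{KND,Mc}.

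The second kind, the shortest we have seen, is indicated by Fawzi and Parrilo \cite[Section~1]{FP}. Each summand lies between $0$ and the sum, and the tensors of rank at most $1$ form an algebraic variety. One may therefore pass to a limit summand by summand.

Our proof scales the factors by their largest entries and then compares each summand with the sum at one position. Neither device is new. The comparison is the observation used in \cite{FP}, and Rothvo{\ss} \cite{Ro} scales by largest entries to bound nonnegative matrix factors in his work on extended formulations of polytopes. Our point is that the two together give the whole existence theorem directly, with no intermediate result.

The statement to be proved in Sections~\ref{sec:exist} and \ref{sec:breg} is the following. Let $d(A,X)$ be either $\lVert A-X\rVert$, for any norm, or a Br\`{e}gman divergence. Let $K$ be a closed set on which $d(A,\cdot\,)$ is defined. Then
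\[
\inf\{d(A,X)\mid X\in K,\ \operatorname{rank}_{+}(X)\leq r\}
\]
is attained whenever some $X$ meets the constraints. This last condition is necessary, and it is implicit in \cite{LC}.

\section{Nonnegative decompositions}\label{sec:not}

Fix positive integers $r,k,d_{1},\dots,d_{k}$ and let $\R_{+}=[0,\infty)$. A \textit{tensor} is an array $X\in\R^{\dd}$ with entries $x_{j_{1}\cdots j_{k}}$. It has \textit{nonnegative rank at most} $r$, written $\operatorname{rank}_{+}(X)\leq r$, if
\begin{equation}\label{eq:dec}
X=\sum\nolimits_{p=1}^{r}\delta_{p}\,\mathbf{u}_{p}\otimes\mathbf{v}_{p}\otimes\dots\otimes\mathbf{z}_{p},
\qquad\text{i.e.}\qquad
x_{j_{1}\cdots j_{k}}=\sum\nolimits_{p=1}^{r}\delta_{p}u_{pj_{1}}v_{pj_{2}}\cdots z_{pj_{k}},
\end{equation}
for some \textit{weights} $\delta_{p}\in\R_{+}$ and \textit{factors} $\mathbf{u}_{p}\in\R_{+}^{d_{1}},\dots,\mathbf{z}_{p}\in\R_{+}^{d_{k}}$. Let $\mathcal{S}_{r}$ be the set of such tensors.

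The weights and the entries of the factors make up $N=r(1+d_{1}+\dots+d_{k})$ parameters. We write $\Phi:\R^{N}\to\R^{\dd}$ for the polynomial map taking the parameters to the sum in \eqref{eq:dec}, so that $\mathcal{S}_{r}=\Phi(\R_{+}^{N})$.

\section{Existence of best nonnegative approximations}\label{sec:exist}

The idea is that a bound $c\geq1$ on the entries of a tensor in $\mathcal{S}_{r}$ also serves as a bound on its parameters.

\begin{theorem}\label{thm:main}
Let $K\subseteq\R^{\dd}$ be a closed set that meets $\mathcal{S}_{r}$. Let $f:K\to\R$ be continuous, with $\{X\in K\mid f(X)\leq\alpha\}$ bounded for each $\alpha\in\R$. Then $f$ attains its infimum over $K\cap\mathcal{S}_{r}$.
\end{theorem}

\begin{proof}
Fix $X_{0}\in K\cap\mathcal{S}_{r}$. It suffices to find a minimizer in the bounded set
\[
\mathcal{L}=\{X\in K\cap\mathcal{S}_{r}\mid f(X)\leq f(X_{0})\}.
\]
Let $c\geq1$ bound the entries of all its members.

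Write any $X\in\mathcal{L}$ as in \eqref{eq:dec}. By moving scalars into the weights, we may assume that every factor has largest entry $1$ (a zero summand gets weight $0$ and all-ones factors). Given $p$, choose $j_{1},\dots,j_{k}$ with $u_{pj_{1}}=\dots=z_{pj_{k}}=1$. At this position the $p$th summand equals $\delta_{p}$ and the others are nonnegative, so
\begin{equation}\label{eq:key}
\delta_{p}\leq x_{j_{1}\cdots j_{k}}\leq c.
\end{equation}
Hence $\mathcal{L}$ is contained in $K\cap\Phi([0,c]^{N})$, a compact subset of $K\cap\mathcal{S}_{r}$. A minimizer of $f$ on this compact set is the tensor required.
\end{proof}

The step that fails for real weights is \eqref{eq:key}. The standard degenerate sequence $n(\mathbf{e}_{1}+\mathbf{e}_{2}/n)^{\otimes3}-n\,\mathbf{e}_{1}^{\otimes3}$, for which see \cite{dSL}, has entries in $[0,1]$ and factors with largest entry $1$, yet its weights are $\pm n$.

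The next statement contains Theorem~6.1, the closedness assertion of Proposition~6.2, and Corollary~6.3 of \cite{LC}. The tensor $A$ need not be nonnegative.

\begin{corollary}\label{cor:norm}
Let $A\in\R^{\dd}$ and let $\lVert\,\cdot\,\rVert$ be any norm.
\begin{enumerate}
\item[(a)] The function $X\mapsto\lVert A-X\rVert$ has a minimizer over $\mathcal{S}_{r}$, and over $K\cap\mathcal{S}_{r}$ for every closed $K$ that meets $\mathcal{S}_{r}$.
\item[(b)] This remains true if the entries of each factor in \eqref{eq:dec} are required to sum to $1$.
\item[(c)] The set $\mathcal{S}_{r}$ is closed.
\end{enumerate}
\end{corollary}

\begin{proof}
In finite dimensions every norm is continuous and has bounded balls, so (a) is a case of Theorem~\ref{thm:main}. Every nonnegative vector is a nonnegative multiple of one in the unit simplex, so the requirement in (b) leaves the set of approximants unchanged. For (c), apply (a) to a tensor $A$ in the closure of $\mathcal{S}_{r}$. The minimum is $0$, and so $A\in\mathcal{S}_{r}$.
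\end{proof}

We can now say what has been saved. Compared with \cite{LC}, we do not compute the norm of an outer product or of a sum, and we do not argue by contradiction with a divergent sequence. Nor do we pass from a special loss to closedness and then, by a second compactness argument, to a general loss.

Compared with \cite{FP}, we do not need to know beforehand that the outer products of nonnegative vectors form a closed set. That fact is the case $r=1$ of Corollary~\ref{cor:norm}(c). To prove it, one must either verify defining equations for rank-$1$ tensors, or rescale the factors and use compactness. The second option is already as much work as the proof above, which handles every $r$ and produces the minimizer too.

The saving is modest, because the earlier proofs are themselves short, and it lies in the steps omitted. The underlying principle, that nonnegativity bounds the weights of normalized factors, is that of Lim and Comon. Their proof could be rearranged along the lines of ours, and the remaining difference would be that it sums over all entries of $X$ where \eqref{eq:key} reads one.

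\section{Br\`{e}gman divergences}\label{sec:breg}

Let $\Omega\subseteq\R_{+}^{\dd}$ be closed and convex, with relative interior $\operatorname{ri}(\Omega)$. A Br\`{e}gman divergence has the form
\[
D_{\varphi}(A,X)=\varphi(A)-\varphi(X)-\langle\nabla\varphi(X),A-X\rangle,\qquad A\in\Omega,\quad X\in\operatorname{ri}(\Omega).
\]
We need only two of the conditions in its definition \cite[Definition~7.1]{LC}: the function $\varphi:\Omega\to\R$ is continuously differentiable on $\operatorname{ri}(\Omega)$, and for each $A\in\Omega$ the sublevel sets of $D_{\varphi}(A,\cdot\,)$ are bounded. The following is \cite[Proposition~7.2]{LC}.

\begin{proposition}
Let $A\in\Omega$, and let $K\subseteq\operatorname{ri}(\Omega)$ be closed in $\R^{\dd}$ and meet $\mathcal{S}_{r}$. Then $D_{\varphi}(A,\cdot\,)$ attains its infimum over $K\cap\mathcal{S}_{r}$.
\end{proposition}

\begin{proof}
By the two conditions, $f=D_{\varphi}(A,\cdot\,)$ is continuous on $K$ and has bounded sublevel sets. Apply Theorem~\ref{thm:main}.
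\end{proof}

\section{Aside: infinite arrays}\label{sec:aside}

Largest entries have a further advantage over sums. When the indices range over $\mathbb{N}$, a factor may not be summable, and the unit simplex is not compact even for entrywise convergence. The cube stays compact, so the same proof applies. The use of a weak topology is standard in such problems; see for instance \cite{FH}. In this section $\mathcal{S}_{r}$ and $\Phi$ are defined by \eqref{eq:dec} with factors in $\R_{+}^{\mathbb{N}}$, and norms may take the value $+\infty$.

\begin{proposition}
Let $1\leq q\leq\infty$ and $A\in l^{q}(\mathbb{N}^{k})$. Then $\lVert A-X\rVert_{q}$ attains its infimum over $X\in\mathcal{S}_{r}$.
\end{proposition}

\begin{proof}
Let $c=\max\{1,2\lVert A\rVert_{q}\}$, and let $Q$ be the set of parameter lists with all coordinates in $[0,c]$. By Tychonoff's theorem, $Q$ is compact in the product topology.

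Since $0\in\mathcal{S}_{r}$, we need only consider $X\in\mathcal{S}_{r}$ with $\lVert A-X\rVert_{q}\leq\lVert A\rVert_{q}$. The entries of such an $X$, and hence of its summands, are at most $c$. Each factor of a nonzero summand is then bounded, as one sees by fixing positive entries of the other factors. Scale these factors to have supremum $1$. The weight becomes the supremum of the summand, which is at most $c$. Giving zero parameters to the zero summands, we obtain $X\in\Phi(Q)$.

Each entry of $\Phi(T)$ is continuous in $T\in Q$, and $\lVert A-\Phi(T)\rVert_{q}$ is the supremum of the norms of the finite subarrays of $A-\Phi(T)$. It is therefore lower semicontinuous in $T$ and attains its minimum on $Q$.
\end{proof}

\end{document}
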